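# Repeated Bidding with Long Memory: The Harmonic Cost of Bidding on the Current Value

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated second-price auctions in which an item's value is a nondecreasing function of the ages of the buyer's last $m$ purchases. Arrivals are Poisson, prices are i.i.d. with a continuous distribution, and the objective is long-run profit. When the value is set by the number of purchases in a sliding window, the best bid that is a function of the exact current value loses a worst-case factor of exactly $H_m=1+\frac12+\dots+\frac1m$. For general values the factor lies between $H_m$ and $H_m+1$. Shading policies, and policies based on the time since the last purchase, each lose $\Theta(\log m)$ in the worst case. For jointly concave values, all these losses are bounded independently of $m$.

## 1. Introduction

### 1.1 Dynamic value with memory: how much planning is needed?

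Heymann, Gilotte and Chan-Renous [1] study a buyer whose value drops after each purchase and then recovers. The value depends only on the *age* of the last purchase, and they compute the optimal bid as a function of this age. They also examine *shading*, which bids a fixed fraction of the current value. In their experiments with concave values, the best shading factor earns more than 99% of the optimum. Under concavity and regularity assumptions, their Theorem 4 states that shading is asymptotically optimal as auctions become frequent.

These findings suggest a simple design: predict the current value well, then tune a map from value to bid. We determine how far this design can go when the value remembers several purchases.

Suppose that an item is worth $1/(N+1)$ when $N<m$ items were bought in the last 24 hours, and nothing otherwise. If cheap auctions are plentiful, a buyer can win $m$ of them in quick succession, pause for a day, and repeat. He earns almost $H_m$ per day. We show that a buyer whose bid is **any** function of the exact current value earns at most $1$ per day, whatever the arrival rate and the price distribution. With $m=10$ and enough cheap auctions, this is less than 35% of the optimum.

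### 1.2 Fatigue in display advertising

**Frequency capping.** Advertisers often limit the number of displays per user and per period. The model of [1] is introduced as a simplification of this practice in which only the last display matters. We restore the dependence on $m$ displays.

**Fatigue counts.** Value predictors often use the number of recent displays as a feature [1, 2]. In our example this feature predicts the value perfectly. The loss arises because the count does not tell the buyer when past displays will leave the window.

### 1.3 Related work

Heymann and Sakhi [3] study learning in the model of [1], and name values that depend on longer histories as a direction for further work. Patard, Pla, Heymann and Loiseau [4] build a simulator with history-dependent values. On their benchmark, model predictive control earns about 18% more than tuned shading. Fikioris et al. [5] prove a $1-1/e$ guarantee for state-independent bids. Their buyer has a budget and maximizes a concave reward of the time since the last win. We know of no earlier worst-case bound for shading when the value depends on several wins.

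Our analysis borrows three classical tools.

- The first is the insensitivity of Erlang's system with state-dependent arrivals, due to Brumelle [6]. Balseiro, Ma and Zhang [7] use it to analyze stock-dependent pricing. There the customers' values do not depend on the occupancy, and such policies are asymptotically optimal. Here the same identity is the obstacle.
- The second is the splitting of profit into a threshold part and a surplus part, familiar from prophet inequalities [8].
- The third is the one-sided Hardy–Littlewood maximal inequality [9], of which Lemmas 3 and 4 use elementary versions.

The sequence $1/j$ is the usual example separating uniform from discriminatory pricing. That advertising in pulses can beat even spending is an old observation in marketing [10].

### 1.4 Contribution

The table bounds the worst-case ratio between the optimal long-run profit and the best long-run profit within a class of policies. The worst case is over the stated values with memory $m$, all Poisson arrival rates and all continuous price distributions.

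| Values | Policies | Lower bound | Upper bound |
|---|---|---|---|
| sliding window | any function of the value | $H_m$ | $H_m$ |
| sliding window | shading | $H_m$ | $H_m+26$ |
| nondecreasing | any function of the value | $H_m$ | $H_m+1$ |
| nondecreasing | shading | $H_m$ | $4H_m+1$ |
| nondecreasing | any function of the last age | $(1+\lfloor\log_4 m\rfloor)/9$ | $H_m+1$ |
| nondecreasing, concave | any function of the value, or of the last age | – | $2$ |
| nondecreasing, concave | shading | – | $5$ |

Every upper bound except the first also holds against a buyer who knows all future arrivals and prices. The lower bounds hold with uniform prices, in the limit of frequent auctions.

The near-optimality of shading in [1] is obtained with memory one and concave values. Our results show that either assumption alone gives a constant-factor guarantee, and that dropping both costs a logarithm. All proofs are in the appendix.

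## 2. Model and bidding problem

Auctions arrive on $(0,\infty)$ as a Poisson process of rate $\mu$. The prices to beat are i.i.d. and nonnegative, with a CDF $q$ that is continuous on $\mathbb R$. In particular $q(0)=0$. A bid $b$ wins against a price $C$ if $b>C$, and the winner pays $C$.

Let $\tau_1(t)\le\dots\le\tau_m(t)$ be the ages of the last $m$ wins strictly before time $t$. We start with $m$ dummy wins at time $0$. The value at time $t$ is $v_t=k(\tau(t))$. The function $k$ is defined on the cone $\{0\le\tau_1\le\dots\le\tau_m\}$. It is nonnegative, bounded, Borel, and nondecreasing for the coordinatewise order. The value model of [1] is the case $m=1$.

A policy is a bounded nonnegative bid process $b_t$ that may depend on the past and on private randomness. For $b\in\mathbb R$, set
$$\lambda(b)=\mu q(b),\qquad \Pi(b)=\mu\,\mathbb E(b-C)^+,\qquad u(v,b)=\lambda(b)(v-b)+\Pi(b).$$
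A bid $b$ wins at rate $\lambda(b)$ and earns profit at rate $u(v,b)$. The expected profit up to time $T$ is therefore
$$G_T=\mathbb E\int_0^T u(v_t,b_t)\,dt .$$
The function $\Pi$ is convex, nondecreasing and unbounded. It vanishes on $(-\infty,0]$ and has derivative $\lambda$. By convexity,
$$u(v,b)\le\lambda(b)(v-\beta)+\Pi(\beta)\qquad\text{for every }\beta\in\mathbb R. \tag{1}$$

The *payoff* of a policy is $\liminf_{T\to\infty}G_T/T$, and $g^\star$ is the supremum of all payoffs. Our upper bounds on payoffs also hold for the $\limsup$. By Abel's theorem, the results thus apply to the vanishing-discount criterion used for shading in [1].

We write $g^{\rm off}$ for the $\limsup$ of $1/T$ times the expected profit of the best set of wins in $(0,T]$, chosen in hindsight. Clearly $g^\star\le g^{\rm off}$.

We consider five classes of policies, where $f$ denotes a bounded nonnegative Borel function.

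| Class | Bid | Supremum of payoffs |
|---|---|---|
| value-based | $f(v_t)$ | $g^{\rm val}$ |
| shading | $\alpha v_t$, with $\alpha\in[0,1]$ | $g^{\rm sh}$ |
| threshold | $\theta\,\mathbf 1\{v_t\ge v\}$ | $g^{\rm thr}$ |
| age-based | $f(\tau_1(t))$ | $g^{\rm age}$ |
| cooldown | $\theta\,\mathbf 1\{\tau_1(t)\ge s\}$ | $g^{\rm cool}$ |

Shading and threshold policies are value-based. Cooldown policies are age-based.

Let $N_t$ be the number of wins in $(t-1,t)$. A *window instance* is given by numbers $a_1>\dots>a_m>0$, with $a_j=0$ for $j>m$, and has $v_t=a_{N_t+1}$. Equivalently,
$$k(\tau)=\sum_{j=1}^m(a_j-a_{j+1})\,\mathbf 1\{\tau_j\ge1\}. \tag{2}$$
In such an instance, the payoff of a value-based policy is explicit.

**Lemma 1** (insensitivity, after [6]). *In a window instance, suppose that the buyer bids $b_n$ whenever $N_t=n$, and let $\lambda_n=\lambda(b_n)$. The law of $N_t$ converges in total variation to the unique probability vector $p$ satisfying*
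$$(n+1)\,p_{n+1}=\lambda_n\,p_n\qquad(n\ge0). \tag{3}$$
*Consequently, $G_T/T\to\sum_n p_n\,u(a_{n+1},b_n)$.*

## 3. Bidding on the value or on the age

### 3.1 The harmonic example

**Theorem 1.** *Take the window instance with $a_j=1/j$ for $j\le m$. For all $\mu$ and $q$, we have $g^{\rm val}\le1$. If $q(\varepsilon)>0$ for all $\varepsilon>0$, then*
$$\liminf_{\mu\to\infty}g^\star\ge H_m .$$

A value-based buyer can make a burst of purchases when his window is empty, but he cannot keep the purchases grouped. Identity (3) says that, in the long run, wins of value $1/j$ bring in value at rate exactly $p_j$. These rates sum to at most one.

The bound $g^{\rm val}\le1$ ignores payments, and the better policy uses arbitrarily small bids. Theorem 1 therefore also holds in first-price auctions. A remark after its proof shows that the gap persists when $k$ is smoothed.

### 3.2 The example is extremal

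One might expect costly prices or scarce auctions to widen the gap. They do not. The proof starts from the optimality equations for value-based policies.

**Lemma 2.** *In a window instance there exist $\rho\ge0$, reals $b_0,\dots,b_{m-1}$ and nonnegative reals $c_1,\dots,c_m$ such that, with $P_j=\Pi(b_j)$ for $j<m$ and $P_m=0$,*
$$P_0=\rho,\qquad b_{j-1}+c_j=a_j,\qquad P_j+jc_j=\rho\qquad(1\le j\le m). \tag{4}$$
*Moreover, $g^{\rm val}\ge\rho$.*

We then use the same numbers to bound the payoff of an arbitrary policy.

**Theorem 2.** *In every window instance, $g^\star\le H_m\,g^{\rm val}$. For each $m$, the constant $H_m$ is the best possible.*

### 3.3 Age-based policies

The policies computed in [1] are age-based. Such a policy can produce bursts, by bidding just after a win and again after a long pause. It cannot produce bursts on many time scales at once. The next example is a sum of frequency caps with growing windows.

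**Theorem 3.** *Let $I=\lfloor\log_4m\rfloor$ and*
$$k(\tau)=\sum_{i=0}^I2^{-i}\,\mathbf 1\{\tau_{4^i}\ge2^i\}.$$
*For all $\mu$ and $q$, we have $g^{\rm age}\le6$. If $q(\varepsilon)>0$ for all $\varepsilon>0$, then*
$$\liminf_{\mu\to\infty}g^\star\ge\tfrac23(I+1).$$

### 3.4 General values

For general $k$, we only need its values on evenly spaced histories:
$$K(s)=k(s,2s,\dots,ms),\qquad s>0.$$
An affine bound on $K$ limits even the clairvoyant buyer.

**Lemma 3.** *Suppose that $\sigma\ge0$ and $K(s)\le\theta+\sigma s$ for all $s>0$. Then $g^{\rm off}\le\Pi(\theta)+\sigma H_m$. If $k$ is concave, then $g^{\rm off}\le\Pi(\theta)+\sigma$.*

In the other direction, a buyer who wins rarely must spend most of his time with a high value.

**Lemma 4.** *Let $W_T$ be the number of wins in $(0,T]$. On every sample path, the set $\{t\in(0,T]:v_t<K(s)\}$ has measure at most $s(W_T+m)$.*

**Theorem 4.** *In every instance with memory $m$,*
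$$g^{\rm off}\le(H_m+1)\min(g^{\rm thr},g^{\rm cool}).$$
*If $k$ is concave, the factor $H_m+1$ can be replaced by $2$.*

Thus no nondecreasing value function exceeds the ratio of Theorem 1 by more than $1$, and Theorem 3 has the right order of growth.

## 4. Shading strategy

A threshold policy has two parameters: one sets the price it accepts, and the other sets when it bids. Shading must do both with a single multiplier.

### 4.1 General values

**Lemma 5.** *Let $\rho>g^{\rm sh}$ and let $\theta$ satisfy $\Pi(\theta)=\rho$. Then $K(s)<\theta+4\rho s$ for all $s>0$.*

**Theorem 5.** *In every instance with memory $m$,*
$$g^{\rm off}\le(4H_m+1)\,g^{\rm sh}.$$
*If $k$ is concave, then $g^{\rm off}\le5\,g^{\rm sh}$.*

For $m=1$ the factor is $5$ without any concavity assumption. This covers non-concave recovery curves such as the two-step example of [1].

### 4.2 Window instances

In a window instance, the count $N_t$ is concentrated under any shading policy. This gives the exact leading term.

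**Theorem 6.** *In every window instance, $g^{\rm off}\le(H_m+26)\,g^{\rm sh}$.*

With Theorem 1, this shows that the worst-case ratio for shading on window instances is $\ln m+O(1)$. Replacing the multiplier by an arbitrary function of the value improves this ratio by at most an additive constant.

## 5. Conclusion

When fatigue depends on $m$ past wins, even a perfect value predictor followed by the best map from value to bid can lose a factor $H_m$ in long-run profit. This factor is exact for window instances, and within $1$ of the worst case for all nondecreasing values.

Three questions remain open. For general values, we only know that the leading constant for shading lies between $1$ and $4$. Theorems 1 and 3 use different instances, so we have no lower bound for bids that depend jointly on the value and the last age. Finally, we have not treated a fixed positive discount rate.

---

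# Appendix

## Proofs for Section 2

### Lemma 1

The result is classical. We give a direct proof by time reversal, in the spirit of [11].

Put $z_n=\lambda_0\cdots\lambda_{n-1}$, with $z_0=1$. Equation (3) forces $p_n=p_0z_n/n!$. This sequence is summable because $\lambda_n\le\mu$.

First run the policy from a random initial set of wins in $(-1,0)$, whose size has law $p$ and whose points are independent and uniform. Fix $T>0$. After time $0$, wins have conditional intensity $\lambda_{N_t}$. The set $\omega$ of all wins in $(-1,T)$ therefore has the following density with respect to Lebesgue measure on ordered tuples:
$$p_0\,z_{N_0}\prod_{t\in\omega\cap(0,T)}\lambda_{N_t}\;\exp\Big(-\int_0^T\lambda_{N_t}\,dt\Big).$$
Let $U_n$ and $D_n$ count the steps $n\to n+1$ and $n+1\to n$ of the path $(N_t)_{0\le t\le T}$. For almost every $\omega$, the exponent of $\lambda_n$ in front of the exponential is
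$$\mathbf 1\{N_0>n\}+U_n=\mathbf 1\{N_T>n\}+D_n .$$

Reflect $\omega$ by $t\mapsto T-1-t$. This preserves Lebesgue measure and replaces $N_t$ by $N_{T-t}$. It exchanges the two sides of the last identity and leaves the integral unchanged. The density is thus invariant, so $N_T$ has the same law as $N_0$, namely $p$.

Now run this process and the original one on the same auctions. Almost surely, some interval of length greater than $1$ contains no auction. At its end both windows are empty, and the two processes agree from then on. This gives convergence in total variation. The payoff formula follows because $u(a_{n+1},b_n)$ is bounded. ∎

## Proofs for Section 3

### Theorem 1

A value-based policy has the form required by Lemma 1. By (1) with $\beta=0$ and by (3), its payoff is at most
$$\sum_{n=0}^{m-1}\frac{p_n\lambda_n}{n+1}=\sum_{n=1}^mp_n\le1 .$$

For the second claim, fix $\delta\in(0,1)$ and $\varepsilon\in(0,1/m)$. Cut time into periods of length $1+\delta$. In each period, bid $0$ for one unit of time. Then bid $\varepsilon$ until the period ends or $m$ auctions have been won in it, and bid $0$ for whatever remains.

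The $j$-th win of a period has value $1/j$ and costs less than $\varepsilon$, so every win is profitable. Hence
$$g^\star\ge\frac{H_m-m\varepsilon}{1+\delta}\;\Pr\big(\mathrm{Poisson}(\mu\delta q(\varepsilon))\ge m\big).$$
Let $\mu\to\infty$, and then $\delta,\varepsilon\to0$. ∎

**Remark (smooth values).** Fix $\mu$ and $q$. In (2), replace the indicator by a smooth nondecreasing function equal to $0$ on $[0,1]$ and to $1$ on $[1+\eta,\infty)$, where $0<\eta<1$. The policy above keeps its profit per period if its pause lasts $1+\eta$.

To bound value-based policies, split the auctions into i.i.d. clusters at the gaps longer than $2$. Apart from the first cluster, a given $f$ collects the same value in both models on every cluster in which no two auctions are at a distance in $[1,1+\eta]$. Cluster sizes are integrable, so by dominated convergence the long-run rate of auctions in the other clusters tends to $0$ with $\eta$. This rate does not depend on $f$. Hence $g^{\rm val}\le1+o(1)$ as $\eta\to0$.

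### Lemma 2

Given $\rho\ge0$, start from $P_m=0$ and define, for $j=m,\dots,1$,
$$c_j=(\rho-P_j)/j,\qquad b_{j-1}=a_j-c_j,\qquad P_{j-1}=\Pi(b_{j-1}).$$
The resulting $P_0$ is continuous in $\rho$ and is nonnegative at $\rho=0$. At $\rho=ma_1$, induction gives $c_j=\rho/j\ge a_j$ and $P_{j-1}=0$ for every $j$. So $P_0=\rho$ for some $\rho\ge0$, which gives (4).

To prove $c_j\ge0$, we show that $P_j\le\rho$ for all $j$. Let $n$ be the smallest index maximizing $P_n$, and suppose that $P_n>\rho$. Then $1\le n\le m-1$ and $c_n<0$. Also $P_n>P_{n-1}$, so $b_n>b_{n-1}$. It follows that
$$c_{n+1}=a_{n+1}-b_n<a_n-b_{n-1}=c_n<0 .$$
Thus $P_{n+1}=\rho-(n+1)c_{n+1}>\rho-nc_n=P_n$, a contradiction.

Finally, bid $\max(b_n,0)$ when $N_t=n<m$, and bid $0$ otherwise. This policy is value-based because $a_1,\dots,a_{m+1}$ are distinct. In state $n<m$ its profit rate is $\lambda_nc_{n+1}+P_n$, and this remains true when $b_n\le0$, since both quantities vanish. The law $p$ is supported on $\{0,\dots,m\}$. By (3) and (4), the payoff is
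$$\sum_{n<m}p_n(\lambda_nc_{n+1}+P_n)=p_0P_0+\sum_{n=1}^mp_n(nc_n+P_n)=\rho .\qquad∎$$

### Theorem 2

Sharpness follows from Theorem 1. Take the numbers of Lemma 2, and note that $0\le P_j\le\rho$ and $0\le c_j\le\rho/j$. Fix any policy and let $\bar g=\limsup G_T/T$. We show that $\bar g\le H_m\rho$.

**Step 1: constraints on an arbitrary policy.** Call $N_t+1$ the *rank* of a win at time $t>0$. Choose a sequence $T\to\infty$ along which $G_T/T\to\bar g$ and the following limits exist:

- $\phi_n$, for $0\le n\le m$, is the expected fraction of $(0,T]$ during which $\min(N_t,m)=n$;
- $w_j$, for $1\le j\le m$, is the expected number of wins of rank $j$, divided by $T$.

At any time $t$, at most $\min(N_t,n)$ of the wins in $(t-1,t)$ have rank at most $n$. Indeed, the latest such win had all the others in its own window. Integrating over $t$ gives
$$w_1+\dots+w_n\le\sum_{i=0}^m\phi_i\min(i,n)\qquad(1\le n\le m). \tag{5}$$
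The profit rate is nonpositive when $N_t\ge m$. Applying (1) in the other states, we obtain, for any reals $\beta_0,\dots,\beta_{m-1}$,
$$\bar g\le\sum_{n=0}^{m-1}\big[w_{n+1}(a_{n+1}-\beta_n)+\phi_n\Pi(\beta_n)\big]. \tag{6}$$

**Step 2: the case $m\le3$ and $c_1\le\rho/m$.** This includes every instance with $m=1$. Let $c=\max_jc_j$. Use (6) with $\beta_n=b_n$, and (5) with $n=m$:
$$\bar g\le\sum_{n=0}^m\phi_n(P_n+nc).$$
If $m=1$, both brackets equal $\rho$. If $m\in\{2,3\}$, then $c\le\rho/2$, so the brackets for $n=0,1,m$ are at most $3\rho/2$. The only other bracket has $m=3$ and $n=2$. There $c=\max(c_2,\rho/3)$, so $P_2+2c\le\max(\rho,5\rho/3)\le H_3\rho$.

**Step 3: pooling the nonempty states.** Now let $m\ge2$. If $\phi_0=1$, then all $w_j$ vanish by (5), and (6) gives $\bar g\le\rho$. Otherwise put $r_j=w_j/(1-\phi_0)$. By (5), $r_1+\dots+r_n\le n$ for each $n$.

Take $\beta_0=b_0$ and $\beta_1=\dots=\beta_{m-1}=\beta$ in (6). This gives
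$$\bar g\le\phi_0\rho+(1-\phi_0)B,\qquad B=r_1c_1+\sum_{j=2}^mr_j(a_j-\beta)+\Pi(\beta).$$
It suffices to find $\beta$ with $B\le H_m\rho$. Let $x=r_2+\dots+r_m$. If $x=0$, then $\beta=0$ works. Otherwise define $y_2,\dots,y_m\ge0$ by
$$y_2+\dots+y_n=\min(x,\,n-r_1)\qquad(2\le n\le m).$$
Then $0<y_2\le2-r_1$, and $y_j\le1$ for $j\ge3$. The partial sums of $(y_j)_{j\ge2}$ dominate those of $(r_j)_{j\ge2}$, and both sequences sum to $x$. Since $a_j$ decreases, $\sum_{j\ge2}r_ja_j\le\sum_{j\ge2}y_ja_j$.

Choose $\beta=\sum_{j\ge2}y_jb_{j-1}/x$. By (4) and the convexity of $\Pi$,
$$B\le r_1c_1+\sum_{j=2}^my_j\Big(\frac{\rho-P_j}{j}+\frac{P_{j-1}}{x}\Big).$$
For $2\le j\le m-1$, the coefficient of $P_j$ is $y_{j+1}/x-y_j/j$, and it is nonpositive. This is clear if $y_{j+1}=0$. If $y_{j+1}>0$, then $y_j\ge1$ and $x\ge j-1+y_{j+1}\ge j\,y_{j+1}$. Using $P_m=0$ and $P_1=\rho-c_1$, we conclude that
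$$B\le c_1(r_1+S)+(\rho-c_1)\Big(\frac{y_2}{x}+S\Big),\qquad S=\sum_{j=2}^m\frac{y_j}{j}. \tag{7}$$

**Step 4: the remaining cases.**

*Suppose $m\ge4$.* We bound both brackets in (7). First,
$$r_1+S\le r_1+\frac{2-r_1}{2}+\sum_{j=3}^m\frac1j\le H_m .$$
Second, since $y_2\le2$ and $x\ge y_2+y_3+y_4$,
$$\frac{y_2}{x}+S\le1+\Big[\frac{2}{2+y_3+y_4}+\frac{y_3}{3}+\frac{y_4}{4}\Big]+\sum_{j=5}^m\frac1j .$$
The expression in square brackets is convex on $[0,1]^2$. Its values at the corners are $1$, $1$, $\frac{11}{12}$ and $\frac12+\frac13+\frac14$. Hence $y_2/x+S\le H_m$, and $B\le H_m\rho$.

*Suppose $m=2$ and $c_1>\rho/2$.* Then (7) gives
$$B\le2\rho-c_1+r_1(c_1-\rho/2)\le3\rho/2 .$$

*Suppose $m=3$ and $c_1>\rho/3$.* Here $y_2/x\le2/(2+y_3)\le1-y_3/3$. With $y_2\le2-r_1$ and $y_3\le1$, inequality (7) gives
$$B\le2\rho-\tfrac23c_1+r_1(c_1-\rho/2).$$
The right side is affine in $r_1\in[0,1]$. At $r_1=0$ it is at most $16\rho/9$. At $r_1=1$ it equals $3\rho/2+c_1/3$. Both are at most $11\rho/6=H_3\rho$. ∎

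### Theorem 3

**Age-based policies.** Under such a policy, the gaps between wins are i.i.d. copies of a variable $X\in(0,\infty]$. If $\mathbb EX=\infty$, the long-run win rate is zero and there is nothing to prove.

Otherwise let $d=\mathbb EX$, and let $S_n$ be a sum of $n$ gaps. After the first $m$ wins, the values collected form a bounded, stationary, $m$-dependent sequence. By the strong law of large numbers, the value collected per unit time converges almost surely to
$$\frac1d\sum_{i=0}^I2^{-i}\Pr(S_{4^i}\ge2^i). \tag{8}$$
It also converges in mean, because the number of wins is dominated by the Poisson number of auctions. Payments are nonnegative, so (8) bounds $\limsup G_T/T$.

Truncating every gap at $2^i$ does not change the event $\{S_{4^i}\ge2^i\}$. Markov's inequality for the square of the truncated sum gives
$$\Pr(S_{4^i}\ge2^i)\le\mathbb E\min(X^2,4^i)+4^id^2 .$$
A probability is also at most $1$, so
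$$2^{-i}\Pr(S_{4^i}\ge2^i)\le\mathbb E\min(2^i,2^{-i}X^2)+\min(2^{-i},2^id^2).$$
Write any $z>0$ as $2^hy$ with $h\in\mathbb Z$ and $1\le y<2$. Then
$$\sum_{i\in\mathbb Z}\min(2^i,2^{-i}z^2)=z\,(2/y+y)\le3z .$$
Apply this with $z=X$, and then with $z=d$ after replacing $i$ by $-i$. The sum in (8) is at most $6d$, so $g^{\rm age}\le6$.

**Nested bursts.** Define the integers $L_i=(2\cdot4^i+1)/3$. They increase with $i$, and induction gives
$$L_i+\sum_{j<i}2^{i-1-j}L_j=4^i. \tag{9}$$
For $n\ge1$, let $\nu(n)$ be the largest $i\le I$ such that $2^i$ divides $n$. Number the periods of length $1+\delta$ by $n=1,2,\dots$. In period $n$, bid $0$ for one unit of time. Then bid $\varepsilon$ until the period ends or $L_{\nu(n)}$ auctions have been won in it, and bid $0$ for whatever remains.

Fix $i\le I$ and a multiple $n$ of $2^i$. Consider one of the first $L_i$ wins of period $n$, at time $t$. We have $t-2^i\ge(n-2^i)(1+\delta)\ge0$. So every win in $(t-2^i,t)$ belongs to one of the periods $n-2^i+1,\dots,n$.

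For each $j<i$, exactly $2^{i-1-j}$ of the periods $n-2^i+1,\dots,n-1$ have $\nu=j$. By (9), fewer than $4^i$ wins lie in $(t-2^i,t)$. Hence $\tau_{4^i}(t)\ge2^i$, and the win collects the $i$-th term of $k$.

Each burst is completed with probability at least $\kappa=\Pr(\mathrm{Poisson}(\mu\delta q(\varepsilon))\ge L_I)$. The $i$-th term therefore contributes at least $\kappa L_i2^{-i}$ in expectation every $2^i$ periods, which is at least $2\kappa/3$ per period. Payments are at most $\varepsilon L_I$ per period. Thus
$$g^\star\ge\frac{\frac23\kappa(I+1)-\varepsilon L_I}{1+\delta}.$$
Let $\mu\to\infty$, and then $\delta,\varepsilon\to0$. ∎

### Lemma 3

Take any wins $0<t_1<\dots<t_n\le T$, with $n\ge1$. Set $t_i=0$ for $i\le0$, and define
$$X_i=t_i-t_{i-1},\qquad M_i=\sum_{l=1}^m\frac{X_{i-l+1}}{l}.$$
For $j\le m$, we have $\tau_j(t_i)=X_i+\dots+X_{i-j+1}\le jM_i$. By monotonicity, $v_{t_i}\le K(M_i)\le\theta+\sigma M_i$. Since $\sum_iM_i\le H_mT$, the total value is at most $n\theta+\sigma H_mT$.

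If $k$ is concave, use $\sum_i\tau_j(t_i)\le jT$ instead. By Jensen's inequality and monotonicity, the total value is at most $nK(T/n)\le n\theta+\sigma T$.

In both cases, $n\theta$ minus the payments is at most the sum of $(\theta-C)^+$ over all auctions in $(0,T]$. This sum does not depend on the chosen wins, and its expectation is $T\,\Pi(\theta)$. ∎

### Lemma 4

Let each win, including the dummy wins, bring $s$ units of work to a server that works at unit speed. If $v_t<K(s)$, then by monotonicity $\tau_j(t)<js$ for some $j\le m$. The last $j$ wins have then brought $js$ units of work in less than $js$ units of time, so the server is busy at time $t$. Its total busy time in $(0,T]$ is at most the work received, which is $s(W_T+m)$. ∎

### Theorem 4

Let $\rho>g^{\rm thr}$, choose $\theta$ with $\Pi(\theta)=\rho$, and put $\ell=\lambda(\theta)$. Suppose that $K(s)\ge\theta+\rho s$ for some $s>0$.

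Consider the policy that bids $\theta$ when $v_t\ge K(s)$, and $0$ otherwise. Let $\phi$ be the expected fraction of $(0,T]$ during which it bids $\theta$. Then $\mathbb EW_T=\ell\phi T$, and Lemma 4 gives
$$1-\phi\le s\ell\phi+sm/T. \tag{10}$$
While the policy bids $\theta$, its profit rate is at least $\ell\rho s+\rho$. Hence
$$G_T/T\ge\rho\,\phi\,(1+s\ell)\ge\rho\,(1-sm/T).$$
This contradicts $\rho>g^{\rm thr}$. Therefore $K(s)<\theta+\rho s$ for all $s>0$. Apply Lemma 3 with $\sigma=\rho$, and let $\rho\downarrow g^{\rm thr}$.

For cooldown policies, take $\rho>g^{\rm cool}$ and define $\theta$, $\ell$ and $s$ in the same way. Bid $\theta$ when $\tau_1(t)\ge s$. The time spent bidding $0$ is at most $s(W_T+1)$, so (10) still holds. Whenever the policy bids $\theta$, we have $\tau_j(t)\ge\min(js,t)$ for all $j$. Thus $v_t\ge K(s)$ at all such times $t\ge ms$. The interval $(0,ms)$ changes $G_T$ by $O(1)$, so the same contradiction and the same conclusion follow. ∎

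## Proofs for Section 4

### Lemma 5

Suppose that $v:=K(s)\ge\theta+4\rho s$ for some $s>0$. If $\lambda(\theta)\le1/(2s)$, put $\beta=\theta$. Otherwise use the continuity of $q$ to choose $\beta\in(0,\theta)$ with $\lambda(\beta)=1/(2s)$.

Shade by $\alpha=\beta/v\in(0,1)$. The profit rate is
$$\lambda(\alpha v_t)(1-\alpha)v_t+\Pi(\alpha v_t)\ge0 .$$
Call a time *good* if $v_t\ge v$. Let $\phi$ be the expected fraction of good times in $(0,T]$, and let $rT$ be the expected number of wins at good times. At a good time, $\alpha v_t\ge\beta$ and $(1-\alpha)v_t\ge v-\beta\ge4\rho s$. Therefore
$$G_T/T\ge4\rho sr+\phi\,\Pi(\beta). \tag{11}$$

At other times, the win rate is at most $\lambda(\beta)\le1/(2s)$. Lemma 4 gives $1-\phi\le sr+(1-\phi)/2+sm/T$, that is,
$$sr\ge\frac{1-\phi}{2}-\frac{sm}{T}. \tag{12}$$

If $\beta=\theta$, then (11) and (12) give $G_T/T\ge2\rho(1-\phi)+\rho\phi-o(1)\ge\rho-o(1)$.

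If $\beta<\theta$, the win rate at good times is at least $1/(2s)$, so $sr\ge\phi/2$. Averaging this with (12) gives $sr\ge1/4-o(1)$. Then (11) again gives $G_T/T\ge\rho-o(1)$.

Both cases contradict $\rho>g^{\rm sh}$. ∎

### Theorem 5

Combine Lemma 5 with Lemma 3 for $\sigma=4\rho$, and let $\rho\downarrow g^{\rm sh}$. ∎

### Theorem 6

Let $\rho>g^{\rm sh}$, and this time choose $\theta$ with $\Pi(\theta)=2\rho$. We claim that
$$a_j\le\theta+\frac{\rho}{j}\big(1+6j^{-1/3}\big)\qquad(1\le j\le m). \tag{13}$$
We have $K(1/j)=a_j$, and the present $\theta$ exceeds the one in Lemma 5. That lemma gives $a_j\le\theta+4\rho/j$, which proves (13) for $j\le8$.

Now let $j>8$, and assume $a_j>\theta$, since otherwise (13) is immediate. Put $\eta=j^{-1/3}<1/2$. For $\alpha\in[0,\theta/a_j]$, let $N$ have the law of Lemma 1 with $\lambda_n=\lambda(\alpha a_{n+1})$. This law is supported on $\{0,\dots,m\}$ and depends continuously on $\alpha$.

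At $\alpha=0$, we have $\Pr(N\ge j)=0$. At $\alpha=\theta/a_j$, the payoff is at least $\Pi(\theta)\Pr(N<j)$ and is less than $\rho$, so $\Pr(N\ge j)>1/2$. We may therefore fix $\alpha\le\theta/a_j$ with $\Pr(N\ge j)=\eta$.

Let $x=\mathbb EN$. By (3), $\mathbb E\lambda_N=x$ and $\mathbb E[N(N-1)]=\mathbb E[N\lambda_N]$. Since $\lambda_n$ is nonincreasing in $n$, the variables $N$ and $\lambda_N$ have nonpositive covariance. Thus $\mathbb E[N(N-1)]\le x^2$, which means $\operatorname{Var}N\le x$.

If $x<j$, Chebyshev's inequality gives $\eta\le j/(j-x)^2$, so $j-x\le j^{2/3}=\eta j$. In every case, $x\ge(1-\eta)j$.

Both $\lambda_N$ and $\mathbf 1\{N<j\}$ are nonincreasing in $N$, so they have nonnegative covariance. Wins of value at least $a_j$ therefore occur at rate
$$\mathbb E\big[\lambda_N\mathbf 1\{N<j\}\big]\ge x(1-\eta)\ge j(1-\eta)^2 .$$
Each of them earns at least $(1-\alpha)a_j\ge a_j-\theta$, and no win makes a loss. Hence $j(1-\eta)^2(a_j-\theta)\le\rho$. By convexity, $(1-\eta)^{-2}\le1+6\eta$ for $\eta\in[0,1/2]$. This proves (13).

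Finally, take any set of wins. The $j$-th win in an interval $(i,i+1]$ has value at most $a_j$. Splitting each profit as $(v_t-\theta)+(\theta-C)$ gives
$$g^{\rm off}\le\Pi(\theta)+\sum_{j=1}^m(a_j-\theta)^+\le\rho\Big(2+H_m+6\sum_{j\ge1}j^{-4/3}\Big)\le(H_m+26)\rho .$$
Let $\rho\downarrow g^{\rm sh}$. ∎
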